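# Blocking the r Shortest Routes: The Size of the Predisaster Planning Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact methods for predisaster network preparation list the r routes of an origin/destination pair that are shorter than a penalty, and then express the probability that the best routes are all blocked. We ask how large this expression must be as a function of r when links fail independently. Cover enumeration and scenario bundling can need $2^{r/2}$ terms, even on series-parallel networks. We show that on every planar network, and on every fixed surface, the exact objective can nevertheless be built and evaluated in time polynomial in r and the input size. For general undirected networks in which every simple origin/destination path is shorter than the penalty, the worst-case size of a decomposable sum-product formulation is $r^{\Theta(\log r)}$, up to a factor linear in the number of links. For that class, no evaluation algorithm is polynomial in r and the input size unless FPT = W[1].

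## Earthquake Planning with Few Routes

In the planning problem of (Peeta et al. 2010), a budget is spent on making road links more likely to survive a disaster, with the aim of keeping expected travel distances short. The exact method of (Schichl and Sellmann 2015) lists the routes that are shorter than a penalty. For each i it then enumerates disjoint *covers*, which are ways of blocking the i best routes. The authors observe that this works much better than one might fear. Still, 24 routes give 156 covers, while 351 routes give over three million. Does a short list of routes guarantee a small objective?

Earlier work does not settle this for road networks. The scenario bundles of (Prestwich, Laumanns, and Kawas 2013) can be exponentially numerous, as we show below. The decision diagrams of (Haus, Michini, and Laumanns 2017) have a polynomial size guarantee when an incidence matrix of blocking sets has logarithmic bandwidth. Two-terminal reliability is computable in time polynomial in the number of cuts (Provan and Ball 1984), and (Whited, Shier, and Jarvis 1990) give a method for planar networks that is polynomial in the number of paths. These two results concern connectivity alone, and the second counts all paths, however long. For length thresholds in directed graphs, (Amarilli, Monet, and Sagar 2026) obtain polynomial time with unit lengths and bounded treewidth, and #P-hardness with binary lengths already at pathwidth two.

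For arbitrary networks the answer is known to be negative. Join the origin to one side of a bipartite graph and the destination to the other, with unit lengths and penalty 4. There is one route per edge of the bipartite graph, but evaluating the objective counts its independent sets, which is #P-hard (Provan and Ball 1983). This construction needs a non-planar network, and it needs a penalty that cuts off most paths. We determine what happens when either feature is absent.

- **Planar networks, any penalty.** The objective has a formulation of polynomial size, which can be built in time polynomial in r and the input size. The same holds on every fixed surface (Theorem 2).
- **Undirected networks, no path cut off.** Quasi-polynomial size $r^{\Theta(\log r)}$ is sufficient and sometimes necessary, up to a factor linear in the number of links (Theorems 3 and 4). Under the Satisfiability Hypothesis, no evaluation algorithm of any kind does much better (Theorem 5).

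All results assume independent failures. They concern building and evaluating the objective, which branch-and-bound needs at every search node. They do not bound the search over investment plans.

## Problem Definition and the Limits of Covers

Origin/destination pairs can be handled separately, so we fix one.

**Definition 1.** *An instance consists of a simple undirected graph $G=(N,E)$ with $n$ nodes and $m$ links, lengths $l:E\to\mathbb N$ in binary, distinct nodes $o,d$, and a penalty $M\in\mathbb N$. Each link $e$ survives independently with a rational probability $p_e$ set by the investment plan. A* scenario *is the set $F$ of surviving links, and the* objective *is $\mathrm E(\min\{\mathrm{dist}_F(o,d),M\})$.*

*A* route *is a simple $o$–$d$ path of length less than $M$, and $r\ge1$ is the number of routes. The instance is* uncut *if every simple $o$–$d$ path is a route.*

The routes can be listed in time polynomial in $r$ and the input size (Yen 1971). We delete all nodes and links that lie on no route. To break ties, give the $j$th link the *weight* $2^m l(e_j)+2^{j-1}$. Weights are positive, distinct link sets have distinct weights, and shorter paths are lighter. The routes $P_1,\dots,P_r$, ordered by weight, are thus the $r$ lightest simple $o$–$d$ paths.

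Let $B_i$ be the event that none of $P_1,\dots,P_i$ survives. With $l(P_0)=0$ and $l(P_{r+1})=M$, the objective is

$$\sum_{i=0}^{r}\big(l(P_{i+1})-l(P_i)\big)\Pr(B_i).$$

Let $y_e$ be the indicator that $e$ survives, and let $\bar y_e=1-y_e$.

**Definition 2.** *A* formulation *of an event is a circuit of sum and product gates, with inputs $0,1,y_e,\bar y_e$, that computes the indicator of the event. The subcircuits entering a product gate must mention pairwise disjoint sets of links. The* size *is the number of wires. A formulation of the objective has one output for each $B_i$.*

By linearity and independence, substituting $p_e$ for $y_e$ gives the probability of the event. One formulation therefore serves all investment plans. This is the arithmetic form of deterministic decomposable negation normal form (Darwiche and Marquis 2002), and it includes covers, bundles and ordered decision diagrams.

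Covers and bundles have a more special shape. They are *terms*, meaning products of factors $y_e$ and $1-\prod_{e\in A}y_e$ on pairwise disjoint link sets.

Our lower bounds use parallel links for brevity. To make the graph simple, subdivide these links and fix the added halves to survive. Fixing links turns terms into terms and formulations into formulations.

**Theorem 1.** *For every even $r$ there is an uncut series-parallel instance with $O(r)$ links in which any sum of terms equal to the indicator of $B_r$ has at least $2^{r/2}$ terms.*

*Proof.* Place $r/2$ gadgets in parallel between $o$ and $d$. Each consists of a link $a$ followed by two parallel links $b,c$.

Consider a nonzero term of the sum. Every route contains one of its sets $A$. Otherwise we could fail one link of each $A$ outside that route and nothing else, and the term would be 1 while the route survives. The sets $\{a,b\}$ and $\{a,c\}$ overlap, so they cannot both occur. Hence in every gadget some $A$ is a single link, which the term forces to fail.

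Now take the $2^{r/2}$ scenarios in which the failed links of each gadget are either $\{a\}$ or $\{b,c\}$. All lie in $B_r$, and each term is 1 on at most one of them. □

## Labeling Nodes with Route Prefixes

Both upper bounds rest on a description of scenarios that can be checked link by link. Let $\Pi$ be the set of prefixes of routes, including the trivial path $(o)$ and the routes themselves. Put $L=|\Pi|\le nr$.

A *label* at $v\ne o$ is a member of $\Pi$ that ends at $v$, or the symbol $\bot$ of infinite weight. The only label at $o$ is $(o)$. Each node has at most $r+1$ labels. We write $Qv$ for the path $Q$ extended to $v$, with the convention $\bot v\notin\Pi$.

Given a scenario $F$ and a labeling $\lambda$ of all nodes, a *candidate* at $v$ is a path $\lambda(u)v\in\Pi$ with $uv\in F$.

**Lemma 1.** *For each $F$ there is exactly one labeling $\lambda_F$ in which every $v\neq o$ carries its lightest candidate, or $\bot$ if it has none. The label $\lambda_F(d)$ is the first surviving route, or $\bot$ if no route survives.*

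*Proof.* The condition is equivalent to the following rule. A prefix $Qv$ is used as a label if and only if $Q$ is used, the last link of $Qv$ survives, and no lighter prefix ending at $v$ is used. By induction on weight, this rule has exactly one solution.

All used prefixes survive, so $\lambda_F(d)=\bot$ if no route survives. Otherwise the lightest surviving $o$–$d$ path is a route. Each of its prefixes is the lightest surviving path to its end node, so by induction each is used. □

For a link $e=uv$ with labels $\alpha$ at $u$ and $\beta$ at $v$, define $\varphi_e(\alpha,\beta)$ by the first case that applies:

1. It is $0$ if $\beta$ ends with $e$ and $\beta\ne\alpha v$, or if $\alpha$ ends with $e$ and $\alpha\neq\beta u$.
2. It is $y_e$ if $\alpha$ or $\beta$ ends with $e$.
3. It is $\bar y_e$ if $\alpha v\in\Pi$ is lighter than $\beta$, or if $\beta u\in\Pi$ is lighter than $\alpha$.
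4. It is $1$ otherwise.

**Lemma 2.** *In scenario $F$, the product $\prod_{e=uv}\varphi_e(\lambda(u),\lambda(v))$ is 1 if $\lambda=\lambda_F$ and 0 otherwise.*

*Proof.* For $\lambda_F$, case 1 does not occur, the links in case 2 survive, and the links in case 3 fail.

Conversely, suppose all factors are 1. By cases 1 and 2, every label other than $\bot$ at a node $v\ne o$ is a candidate. Let $\alpha v$ be any candidate at $v$. Its last link survives, so that link is in case 2 or case 4. In case 4, $\alpha v$ is not lighter than $\lambda(v)$. In case 2 it equals $\lambda(v)$, because $\alpha$ cannot contain $v$. Thus $\lambda=\lambda_F$. □

We obtain the indicator of $B_i$ by summing these products over all labelings with $\lambda(d)\notin\{P_1,\dots,P_i\}$. It remains to factor this sum.

## A Polynomial Formulation for Planar Networks

**Theorem 2.** *For every planar instance, the objective has a formulation of size $O(mL^3)$, where $L\le nr$. For fixed $g$, every instance of Euler genus at most $g$ has one of size $O(m^{g+1}L^{2g+3})$. These formulations can be built and evaluated in time polynomial in $r$ and the input size.*

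A planar instance with few routes need not have small treewidth. Take a $k\times k$ grid, join the left ends of the odd rows to $o$, and join the right ends of the even rows to $d$. Give vertical links length $3k$ and all others length 1, and let $M=6k$. There is one route per vertical link, and the routes cover the grid.

We therefore let the separators depend on the scenario. The labels form a tree, and two of its root paths together with an edge separate the plane, as in (Lipton and Tarjan 1979). Such a separator may be long, but the labels at its two ends determine all labels along it. Enumerating the separators of an unknown solution is an idea also used in (Marx and Pilipczuk 2015). Here we must in addition account for nodes labeled $\bot$, and count every labeling exactly once.

### Addresses

Find a cellular embedding of $G$ in a surface of Euler genus at most $g$ (Mohar 1999). Decreasing $g$ if necessary, assume the genus is exactly $g$. Insert a ring of dummy nodes and a dummy center into each face to obtain a simple triangulation $\Delta\supseteq G$ with $O(m)$ edges. Dummy nodes always carry the label $\bot$. Fix a spanning tree $T_0$ of $\Delta$ rooted at $o$. Throughout, every object counts as its own ancestor.

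An *address* at $v$ is a pair $(Q,v)$ such that $Q\in\Pi$ ends at a $T_0$-ancestor $z$ of $v$, and $Q$ followed by the $T_0$-path from $z$ to $v$ is simple. Each node has at most $L$ addresses. Their labels and parents are as follows.

- If $z\ne v$, the label is $\bot$. The parent is $(Q,u)$, where $u$ is the $T_0$-parent of $v$.
- If $z=v$, the label is $Q$. For $v\neq o$ the parent is $(Q',u)$, where $Q=Q'v$ and $Q'$ ends at $u$.

The ancestors of an address trace a simple path of $\Delta$ back to $o$.

For an edge $e$ of $\Delta$ with an address at each end, let $\psi_e=0$ if the parent of one address sits at the other end and differs from the address there. Otherwise let $\psi_e$ be $\varphi_e$ of the two labels if $e$ is a link, and 1 if $e$ is a dummy edge. Allot each edge to one of its two faces, and let $\Psi_f$ be the product of the factors allotted to the face $f$.

**Lemma 3.** *In scenario $F$, exactly one assignment $\tau$ of addresses to all nodes has $\prod_f\Psi_f(\tau)\neq0$. This product is 1, and the labels of $\tau$ are $\lambda_F$.*

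*Proof.* If the product is nonzero, the labels are $\lambda_F$ by Lemma 2, and the parent of each assigned address is also assigned. This forces $\tau(v)=(\lambda_F(z),v)$, where $z$ is the nearest $T_0$-ancestor of $v$ whose label is not $\bot$.

This pair is an address, since no node of $\lambda_F(z)$ is labeled $\bot$ and all later nodes on the way to $v$ are. The resulting assignment is closed under parents, so its product is 1. □

### Cells

An *address tree* $S$ is a nonempty set of addresses that is closed under parents and has at most one address per node. Its nodes $V(S)$ and parent edges $E(S)$ form a subtree of $\Delta$.

For a set $R$ of faces, let $V(R)$ be the set of their corners, and let $\partial R$ be the set of edges that lie on exactly one face of $R$. Every node has even degree in $\partial R$. A node is on $\partial R$ exactly when it lies both on a face in $R$ and on a face outside $R$. Call $R$ *$S$-connected* if one can move between any two of its faces, within $R$, by crossing edges not in $E(S)$.

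The *doors* of a pair $(R,S)$ are the edges of $\partial R\setminus E(S)$. Since a tree contains no nonempty even subgraph, we have:

(∗) If all doors have both ends in $V(S)$, then $\partial R$ is the sum modulo 2 of their fundamental cycles with respect to $S$. In particular, every node on $\partial R$ is an ancestor in $S$ of an end of a door, and a door exists unless $R$ is empty or contains all faces.

**Definition 3.** *A pair $(R,S)$ is a* cell *if $R$ and its complement are nonempty and $S$-connected, all doors have both ends in $V(S)$, and $S$ consists of the ancestors of the addresses at those ends.*

**Lemma 4.** *A cell has at most $g+1$ doors. For fixed $g$ there are $O((mL^2)^{g+1})$ cells.*

*Proof.* Work over GF(2), and let $\Delta$ have $n_0$ nodes, $n_1$ edges and $n_2$ faces. Its cycle space has dimension $n_1-n_0+1$. The boundaries $\partial Y$ of face sets $Y$ form a subspace of dimension $n_2-1$. By Euler's formula, this subspace has codimension $g$.

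Let $K$ be the set of doors. Their fundamental cycles are independent, so their span contains a space of boundaries of dimension at least $|K|-g$. Each such boundary $\partial Y$ lies in $E(S)\cup K$. Since $R$ and its complement are $S$-connected, $Y$ contains all or none of each. Thus $\partial Y\in\{\emptyset,\partial R\}$, and $|K|-g\le1$.

The doors and the addresses at their ends determine $S$. By (∗) they determine $\partial R$, and hence $R$ up to complementation. □

For a cell, define the polynomial

$$Z(R,S)=\sum_\tau\ \prod_{f\in R}\Psi_f(\tau),$$

where $\tau$ ranges over the assignments of addresses to $V(R)$ that agree with $S$ on $V(R)\cap V(S)$.

To expand $Z(R,S)$, pick a door $uv$. Let $f$ be its face in $R$, and let $x$ be the third corner of $f$. Call an address $c$ at $x$ *admissible* if $S$ together with the ancestors of $c$ is an address tree $S_c$.

For an admissible $c$, let $R_1,\dots,R_j$ be the maximal $S_c$-connected subsets of $R\setminus\{f\}$. A door of $(R_i,S_c)$ leads to $f$ or out of $R$. It is therefore an edge of $f$ or a door of $(R,S)$, and its ends lie in $V(S_c)$. Let $S_i\subseteq S_c$ consist of the ancestors of the addresses at the ends of the doors of $(R_i,S_c)$. By (∗) each $R_i$ has a door, and no two share one, so $j\le g+4$.

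**Lemma 5.** *Every $(R_i,S_i)$ is a cell, and*

$$Z(R,S)=\sum_{c\ \mathrm{admissible}}\Psi_f(S_c)\prod_i Z(R_i,S_i).$$

*Proof.* By (∗), a node of $V(R)\setminus V(S)$ has all its faces in $R$. Follow the ancestors of any address at $x$ until they first reach $V(S)$. By induction along this path, all its edges have both faces in $R$.

*The parts are cells.* By (∗), the pairs $(R_i,S_i)$ and $(R_i,S_c)$ have the same doors. Since $S_c$-connected sets are $S_i$-connected, it suffices to show that the complement of $R_i$ is $S_c$-connected.

The edges of $E(S_c)\setminus E(S)$ have both faces in $R$. So the complement of $R$ is still $S_c$-connected, and $f$ is joined to it through $uv$. Every other part $R_h$ is joined to $f$ or to the complement of $R$ through one of its doors.

*The sum splits by $c$.* Let $\tau$ contribute a nonzero product, and put $c=\tau(x)$. That product contains $\psi_e$ for every edge of the path from $x$ to $V(S)$ traced by $c$. Hence $\tau$ agrees with the ancestors of $c$ along this path. At its last node, $\tau$ also agrees with $S$. Thus $c$ is admissible and $\tau$ agrees with $S_c$ on $V(R)\cap V(S_c)$. Conversely, every assignment that agrees with $S_c$ agrees with $S$.

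*For fixed $c$, the sum factors.* The corners of $f$ lie in $V(S_c)$. So does every node shared by two parts, because it is on their boundaries. The free nodes are therefore divided among the parts.

It remains to show that replacing $S_c$ by $S_i$ frees no node of $R_i$. Let $z\in V(R_i)\cap V(S_c)$. In $S_c$, the node $z$ has a descendant that is $x$ or an end of a door of $(R,S)$. That descendant lies on a face outside $R_i$. Walk down the tree from $z$ toward it, and stop at the first node $z'$ that lies on a face outside $R_i$. Then $z'$ is still in $V(R_i)$, so it is on $\partial R_i$. By (∗), $z'\in V(S_i)$, and hence its ancestor $z$ is in $V(S_i)$. □

*Proof of Theorem 2.* Start from a face $f_0$ that has $d$ as a corner. Consider each of the at most $L^3$ triples of addresses at its corners whose ancestors form an address tree $S$. Split the other faces into maximal $S$-connected parts $R_i$, and define $S_i$ as above. All doors are now edges of $f_0$, so there are at most three parts, and each is joined to $f_0$.

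As in Lemma 5, the pairs $(R_i,S_i)$ are cells, and $\Psi_{f_0}(S)\prod_iZ(R_i,S_i)$ is the sum of $\prod_f\Psi_f(\tau)$ over all assignments that extend the triple. The other triples contribute zero. Group these products by the label at $d$. By Lemmas 1 and 3, the group sums indicate that a given route is the first to survive, or that none survives. Another $O(r)$ wires give all the $B_i$.

Expand the polynomials $Z$ by Lemma 5, building each cell once. The recursion ends because the face sets shrink. The factors of a product involve disjoint sets of faces, and hence disjoint sets of links. Each cell needs $O(L)$ wires and polynomial time, so Lemma 4 gives the stated bounds. Every gate is a sum of at most $L^{O(m)}$ multilinear monomials, so exact evaluation uses numbers of polynomial length. □

A road map with $g$ overpasses has Euler genus at most $g$, so Theorem 2 covers any fixed number of overpasses. The proof also covers one-way links: each link receives its own factor $\varphi_e$, in which only its own direction is tested.

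## General Networks Without a Cutoff

We now drop planarity and assume instead that the instance is uncut.

### A Quasi-Polynomial Formulation

Depth-first search bounds treewidth in terms of the longest cycle (Birmelé 2003). We steer the search by counting cycles, which gives width logarithmic in $r$.

**Theorem 3.** *For every uncut instance, the objective has a formulation of size $O\big(m(r+1)^{3\log_2 r+4}\big)$. It can be built and evaluated in time polynomial in this bound and the input size.*

*Proof.* Let $W$ be a cycle of $G$, and take a route through one of its links. Keep the route up to its first node on $W$ and from its last node on $W$. These nodes are distinct, and either arc of $W$ between them completes a route. So every cycle is the symmetric difference of two routes.

Consequently there are fewer than $r^2$ oriented cycles, and we can list them. Also, the cycle space has dimension $m-n+1\le r-1$. Since only $o$ and $d$ can have degree 1, at most $2r-2$ nodes have degree 3 or more.

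A *position* is a simple path $P$ from $o$ to a node $v$, together with a component $C$ of $G-P$ adjacent to $v$. The initial positions have $P=(o)$. A *move* chooses a neighbor $x$ of $v$ in $C$ and continues with $(Px,C')$ for every component $C'$ of $C-x$. The *boundary* of $C$ is the list $z_1,\dots,z_k=v$ of its neighbors, in their order along $P$.

Let $\gamma(Q)$ count the oriented cycles that contain $Q$ as a directed subpath, and put

$$\Phi=\sum_{i=1}^k2^{k-i}\,\gamma(P[z_i,v]).$$

Write $\Phi'$ for this value at a next position, whose last summand is $\gamma(x)$.

- If $v$ has only one neighbor $x$ in $C$, then $v$ leaves the boundary as $x$ enters it. No exponent grows, so $\Phi'-\gamma(x)\le\Phi-\gamma(v)$.
- If $v$ has several, then $\sum_x\gamma(Qx)\le\gamma(Q)$ lets us choose $x$ with $\sum_i2^{k-i}\gamma(P[z_i,v]x)\le\Phi/2$. Each exponent grows by at most 1, so $\Phi'-\gamma(x)\le\Phi\le\Phi-\gamma(v)+r^2$.

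Initially $\Phi-\gamma(o)=0$. The second case requires $v=o$ or degree at least 3, so it occurs at most $2r-1$ times along a path. Hence $\Phi\le2r^3$ throughout. If $k\ge2$, then $P[z_1,v]$ closes to a cycle through $C$, so $\Phi\ge2^{k-1}$. Every boundary therefore has at most $3\log_2r+2$ nodes.

There are $n-1$ positions. For each of them and each labeling $\sigma$ of its boundary, let $Z(C,\sigma)$ be the sum, over all labelings of $C$, of the product of the $\varphi_e$ with an end in $C$. To compute it, sum over the label of the chosen node $x$. Each summand is the product of the factors between $x$ and the boundary, and of the values $Z(C',\cdot)$ for the components $C'$ of $C-x$.

This takes $O(m(r+1)^{3\log_2r+3})$ wires in total. By Lemmas 1 and 2, the product over the initial positions gives $B_i$ when we exclude the labels $P_1,\dots,P_i$ at $d$. We repeat this for each $i$. □

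### A Matching Lower Bound

Let $H$ be a simple graph with $k$ vertices and $t\ge1$ edges, each written $hh'$ in a fixed order. For $q\ge2$, put $[q]=\{1,\dots,q\}$ and build the following network.

- Each vertex $h$ becomes a node. For each $a\in[q]$, an *exit* $(h,a)$ of length $2a$ joins it to $d$.
- Each edge $hh'$ becomes a *spine*, a path of $2q$ unit links that always survive.
- For each edge $hh'$ and all $\alpha,\beta\in[q]$, a *spoke* $(hh',\alpha,\beta)$ of length $3q-\alpha-\beta$ joins $o$ to the spine node at distance $q+\beta-\alpha$ from $h$.

Links of graded lengths at the terminals also encode variables in (Amarilli, Monet, and Sagar 2026). The spines and spokes let us couple two variables while creating few paths.

Choose $M$ above all path lengths. A route consists of a spoke, the piece of its spine up to one end, possibly some complete spines, and an exit. Hence

$$2tq^3\le r\le 2tq^3\,2^t. \tag{1}$$

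The spoke $(hh',\alpha,\beta)$ leads to $h$ after distance $4q-2\alpha$ and to $h'$ after distance $4q-2\beta$. A route with a complete spine is longer than $4q$.

Let $X_h$ be the least $a$ for which $(h,a)$ survives, or $\infty$ if there is none. Let $B$ be the event that no route shorter than $4q$ survives. It is one of the $B_i$, and

$$B\iff\text{every surviving spoke }(hh',\alpha,\beta)\text{ has }\alpha\le X_h\text{ and }\beta\le X_{h'}. \tag{2}$$

The next proof uses the rectangle method for decomposable circuits (Bova et al. 2016).

**Theorem 4.** *For infinitely many $r$ there is an uncut instance with $O(r)$ links in which every formulation of a certain $B_i$ has size $r^{\Omega(\log r)}$.*

*Proof.* Let $H$ be a cubic expander, so that every set $A$ of at most $k/2$ vertices is left by at least $\eta|A|$ edges, for a constant $\eta>0$. Take $q=2^k$. By (1), $r=2^{\Theta(k)}$ and $m=O(r)$.

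Take a formulation of $B$ and fix the links that always survive. Make all products binary. Pad with factors $y_e+\bar y_e$ so that the inputs of each sum gate mention the same links, and so that the output mentions all exits and spokes. The size grows by a factor $O(m)$.

For $a\in[q]^k$, let $F_a$ be the scenario whose surviving exits and spokes are exactly the links $(h,a_h)$ and $(hh',a_h,a_{h'})$. Call these $k+t$ links *marked*. There is one for each vertex and each edge of $H$. By (2), $F_a\in B$.

Walk down from the output through gates that are positive at $F_a$. At a product, take an input that mentions at least half of the gate's marked links. Stop at the first gate $\Gamma$ that mentions at most two thirds of all marked links. It mentions more than one third of them. Let $Y$ be the set of links it mentions. Membership of the marked links in $Y$ divides the vertices and edges of $H$ into an inside and an outside class, each of size at least $(k+t)/3$.

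Call a vertex *split* if one of its edges is in the other class, and let $s$ be the number of split vertices. Take a class whose vertex set $A$ has size at most $k/2$. Every edge leaving $A$ has a split end, so $\eta|A|\le3s$. Every edge in this class has an end in $A$ or a split end. Therefore

$$(k+t)/3\le4|A|+3s\le(12/\eta+3)s,$$

and $s\ge\delta k$ for a constant $\delta>0$.

Suppose that $a$ and $b$ give the same gate $\Gamma$ and the same inside class. Consider the scenario that agrees with $F_b$ on $Y$ and with $F_a$ elsewhere. It makes $\Gamma$ positive. The other inputs of the products on the walk for $a$ mention no link of $Y$, so they stay positive. Hence this scenario lies in $B$, and so does the one with $a$ and $b$ exchanged.

At a split vertex $h$, one of these scenarios contains the exit of $a$ and an incident spoke of $b$. The other contains the exit of $b$ and an incident spoke of $a$. By (2), $b_h\le a_h$ and $a_h\le b_h$.

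Thus each choice of gate and inside class arises from at most $q^{k-\delta k}$ vectors. There are at most $2^{k+t}$ inside classes, so the circuit has at least $q^{\delta k}2^{-k-t}$ gates. The original size is at least $2^{\delta k^2-O(k)}=r^{\Omega(\log r)}$. □

The same networks limit algorithms that build no formulation. The Satisfiability Hypothesis (SH) of (Stearns and Hunt 1990) is equivalent to the statement that for no $\delta>0$ can 3-SAT with $s$ variables and clauses be solved in time $2^{O(s^{1-\delta})}$ (MIT Hardness Group 2026, Lemma 2.1).

**Theorem 5.** *Consider exact evaluation of the objective on uncut instances of input size $I$. Unless FPT = W[1], it is impossible in time $(I+r)^{O(1)}$. Under SH, it is impossible in time $2^{O((\log r)^{2-\varepsilon})}I^{O(1)}$ for every $\varepsilon>0$.*

*Proof.* Take a binary constraint satisfaction problem (CSP) on $H$ with domain $[q]$ and constraints $\chi_{hh'}:[q]^2\to\{0,1\}$. Set $\chi_{hh'}=0$ when an argument is 0, and let $\theta=q^k+1$.

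Let the exit $(h,a)$ survive with probability $1/(q-a+1)$. The $X_h$ are then independent and uniform on $[q]$. Let the spoke $(hh',\alpha,\beta)$ fail with probability $\theta^{-\kappa}$, where, writing $\chi$ for $\chi_{hh'}$,

$$\kappa=t+1+\chi(\alpha,\beta)-\chi(\alpha-1,\beta)-\chi(\alpha,\beta-1)+\chi(\alpha-1,\beta-1)\ \ge0.$$

Over $\alpha\le a_h$ and $\beta\le a_{h'}$, these exponents sum to $(t+1)a_ha_{h'}+\chi(a_h,a_{h'})$. Given $X=a$, condition (2) says that all other spokes fail. Let $\kappa^*$ be the sum of all exponents, and let $\mathrm{sat}(a)$ count the constraints that $a$ satisfies. Then

$$q^k\,\theta^{\kappa^*}\Pr(B)=\sum_{a\in[q]^k}\theta^{\,\mathrm{sat}(a)+(t+1)\sum_{hh'}a_ha_{h'}}.$$

There are fewer than $\theta$ summands, so no carries occur in base $\theta$. The digits in positions congruent to $t$ modulo $t+1$ add up to the number of CSP solutions. All numbers have length polynomial in $k$ and $q$.

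To obtain $\Pr(B)$, add an $o$–$d$ link that always survives, once with length $4q$ and once with length $4q-1$. This adds one route, and the two objectives differ by $\Pr(B)$. So two evaluations solve the CSP.

The $k$-clique problem on a graph with $q$ vertices is such a CSP with $H$ complete. By (1), an $(I+r)^{O(1)}$ algorithm would solve it in time $2^{O(k^2)}q^{O(1)}$. This proves the first claim.

For the second, reduce 3-SAT of size $s$ to 3-coloring of a bounded-degree graph of size $O(s)$. We use the embedding technique of (Marx 2010) in the form of (Karthik et al. 2023, Theorems 3.1 and 4.1). For even $k\ge6$, it produces an equisatisfiable binary CSP on a cubic graph with at most $k$ vertices and domain size $q=2^{O((1+s/k)\log k)}$, in time polynomial in $s$ and $q$. For $k=\Theta(\sqrt s)$, both $\log r$ and $\log I$ are $O(\sqrt s\log s)$. We may assume $\varepsilon<1$, and the supposed algorithm then solves 3-SAT in time $2^{O(s^{1-\varepsilon/3})}$. □

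## Conclusion

Under independent failures, a short list of routes guarantees a small exact objective on planar networks and on every fixed surface, although cover enumeration can be exponential there. On general undirected networks without a cutoff, formulations need quasi-polynomial size in the worst case, and this size suffices.

We have not implemented the constructions, so their speed on the Istanbul and Bay Area benchmarks remains to be measured. We also leave open whether the disconnection probability $\Pr(B_r)$ of an uncut undirected instance can be computed in time polynomial in $r$ and the input size, since the lower bounds of Theorems 4 and 5 rely on a length threshold.
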